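\documentclass{amsart}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Er}{E_{\rm reg}}
\newcommand{\Ea}{E_{\rm ad}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title{Width versus meshes in the P1-KAN with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Warin proved that a P1-KAN with $2n+1$ neurons and $P$ meshes per input approximates a Kolmogorov-Arnold superposition of $K$-Lipschitz functions on $[0,1]^n$ with uniform error $O(1/P)$. We determine how much more neurons and an adapted lattice can gain, for one hidden layer, when the coefficients and the number of outer meshes are unrestricted. Up to absolute constants, the worst-case error is $K^2n^2/P$ with $2n+1$ neurons, and $K^2n^2/(P\log N)$ with $N$ neurons for $n^3\le N\le 2^n$. Both orders are the same with and without adaptation. The obstruction comes from the fact that all neurons share one input lattice: if each edge has its own knots, $O(n^3)$ neurons with $4P$ pieces per inner function reach the error $O(K^2n^{3/2}/P)$. Finally, for $n\ge2$ and any fixed $P\ge2$, we write a ReLU neuron exactly as a sum of $13$ neurons without adaptation. Universal approximation therefore requires neither adaptation nor refinement.
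\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov-Arnold networks (KANs) \cite{liu} take their shape from Kolmogorov's representation \cite{kol} of a continuous function on $[0,1]^n$,
\begin{equation}\label{eq:KA}
f(x)=\sum_{i=1}^{2n+1}\psi_i\Big(\sum_{j=1}^n\Phi_{i,j}(x_j)\Big).
\end{equation}
In the P1-KAN of Warin \cite{warin}, the univariate functions are piecewise linear. Two design choices matter here. Each input of a layer carries a single lattice, regular or trained, which all the neurons use. Moreover, the lattice of a hidden neuron is placed on the interval of values propagated by the previous layer.

When the functions in \eqref{eq:KA} are Lipschitz, \cite[Propositions 2.1 and 2.2]{warin} give an error $O(1/P)$ with $P$ input meshes and any number $N\ge2n+1$ of neurons. The constant is quadratic in $n$, as in the related estimate of Lai and Shen \cite{lai}. For continuous functions, \cite[Theorems 2.1 and 2.2]{warin} give density as $N\to\infty$. There, $P$ may stay fixed if the lattices are adapted, and is allowed to grow if they are not. Two questions remain:
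\begin{itemize}
\item The error estimate does not improve with $N$ or with adaptation, although these two resources together give density. At what rate can they replace meshes?
\item Without adaptation, does $P$ really have to grow?
\end{itemize}

Lower bounds for KANs on Sobolev balls have been obtained from the VC dimension \cite{ni}. They concern a different class and depend on the number of parameters, which we leave unbounded. Closer to our question are lower bounds for sums of ridge functions, since a P1-KAN with one hidden layer is such a sum on each cell of its lattice. This subject includes Maiorov's bounds in fixed dimension \cite{maiorov} and the depth separations of \cite{es,daniely,srv}, which use either an unbounded domain or bounded weights. Separations against arbitrary ridge functions have recently been obtained for the Gaussian measure \cite{bgo} and for the uniform measure on a cube \cite{product}. We claim no priority for this kind of statement, and we prove from scratch the quantitative form that we need. On the second question, KANs with a fixed number of knots are known to be universal in models where the knots are not tied to the range of the incoming signal \cite{wang,ismailov}.

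We answer both questions for one hidden layer, which is the shape of \eqref{eq:KA}. The errors below are taken in the sup norm, in the worst case over superpositions \eqref{eq:KA} of $K$-Lipschitz functions. The coefficients and the number of outer meshes are free.
\begin{itemize}
\item With $N=2n+1$, the error has order $K^2n^2/P$, even with adaptation (Theorem \ref{th:lin}). At this width the estimate of \cite{warin} is thus optimal in both $P$ and $n$.
\item For $n^3\le N\le2^n$ and every $P\ge1$, with or without adaptation, the error lies between two absolute multiples of
\[
\frac{K^2n^2}{P\log N}
\]
(Theorems \ref{th:low} and \ref{th:up}). This is our main result. For the upper bound, the same $N$ neurons have to serve all $P^n$ cells, with no loss depending on $P$.
\item If each edge has its own knots, $27n^3$ neurons with $4P$ pieces per inner function give the error $7K^2n^{3/2}/P$ (Theorem \ref{th:edge}). For large $n$, a P1-KAN with $4P$ input meshes needs $e^{c\sqrt n}$ neurons for this accuracy.
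\item For $n\ge2$, the P1-KAN without adaptation is universal for each fixed $P\ge2$. With $13N$ neurons it contains every sum of $N$ ReLU neurons (Theorem \ref{th:univ}).
\end{itemize}
Section \ref{sec:net} defines the networks. Sections \ref{sec:low} and \ref{sec:up} prove the lower and upper bounds, and Section \ref{sec:univ} treats universal approximation.

\section{The P1-KAN Networks with One Hidden Layer}\label{sec:net}
\subsection{Regular and adapted lattices}
Throughout, $n\ge2$. For each direction $j$, take a lattice $0=\hat x_{j,0}<\dots<\hat x_{j,P}=1$. A \emph{P1 function} is continuous and affine on each mesh. A network with $N$ neurons is
\begin{equation}\label{eq:net}
g(x)=\sum_{i=1}^N\chi_i(u_i(x)),\qquad u_i(x)=\sum_{j=1}^n v_{i,j}(x_j),
\end{equation}
where $v_{i,j}$ is a P1 function on the lattice of direction $j$. We call $u_i$ an \emph{inner sum}. The outer function $\chi_i$ is a P1 function on a lattice with $P_1$ meshes of the propagated interval
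\[
\Big[\sum_j\min v_{i,j},\ \sum_j\max v_{i,j}\Big]=[\min u_i,\max u_i].
\]
If $u_i$ is constant, the neuron is a constant. The network is \emph{regular} if all lattices are uniform, and \emph{adapted} if they may be arbitrary. These are the two networks of \cite{warin} with $L=1$.

\subsection{The approximation errors}
Let $\mathcal F_{n,K}$ be the set of functions \eqref{eq:KA} with all $\psi_i$ and $\Phi_{i,j}$ $K$-Lipschitz. We define
\[
\Er(N,P)=\sup_{f\in\mathcal F_{n,K}}\ \inf_{P_1\ge1}\ \inf_g\ \sup_{x\in[0,1]^n}|f(x)-g(x)|,
\]
where $g$ runs over the regular networks \eqref{eq:net}. We define $\Ea(N,P)$ in the same way with adapted networks, so that $\Ea\le\Er$. Since $P_1$ is free, neither quantity changes if we allow arbitrary continuous $\chi_i$. Since $\mathcal F_{n,K}=K^2\mathcal F_{n,1}$, we take $K=1$ in all proofs.

We write $h=1/P$, and $\Pi_P$ for P1 interpolation on the regular lattice. A $1$-Lipschitz function $\Phi$ satisfies $|\Phi-\Pi_P\Phi|\le h/2$. Interpolating both layers as in \cite{warin}, with $P_1=P$, gives
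\begin{equation}\label{eq:warin}
\Er(N,P)\le\frac{(2n+1)nK^2}{P}\qquad\text{for }N\ge2n+1.
\end{equation}

The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants. The norms $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ of a vector are the Euclidean, $\ell^1$ and $\ell^\infty$ norms, and $\|\cdot\|$ is the sup norm of a function. We use Jackson's theorem in its linear form \cite[Chapter 7]{dl}. For every compact interval $J$ of length at most $2$ and every $D\ge1$, there is a bounded linear operator $T_D$ from $C^0(J)$ to the polynomials of degree at most $D$ such that
\begin{equation}\label{eq:jackson}
\|u-T_Du\|\le c_0\operatorname{Lip}(u)/D.
\end{equation}

\section{Lower Bounds}\label{sec:low}
\subsection{Reduction to ridge functions}
Let $Q=[-1,1]^m$. A ridge function is a function $y\mapsto g_0(w\cdot y)$ with $g_0$ continuous on $\R$. For $\lambda>0$, set
\[
F_{m,\lambda}(y)=\cos(\lambda|y|^2/m),
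\]
and let $d_N(m,\lambda)$ be the distance in $C^0(Q)$ from $F_{m,\lambda}$ to the sums of $N$ ridge functions.

\begin{Proposition}\label{pr:red}
For $1\le m\le n$ and $\lambda>0$,
\[
\Ea(N,P)\ge\frac{K^2n^2}{4\lambda P}\,d_N(m,\lambda).
\]
\end{Proposition}
\begin{proof}
Define $\Phi\big((p+\frac{1+t}2)h\big)=ht^2/4$ for $t\in[-1,1]$ and $0\le p<P$. This function is continuous and $1$-Lipschitz. Let $b=\lfloor n/m\rfloor$, so that $mb\ge n/2$, and let $\kappa=mbh/(4\lambda)$. The function
\[
f(x)=(2n+1)\,\kappa\cos\Big(\frac1\kappa\sum_{j=1}^{mb}\Phi(x_j)\Big)
\]
belongs to $\mathcal F_{n,1}$.

Let $g$ be an adapted network. Its lattice in direction $j$ has $P-1$ interior vertices, so some open interval $(p_jh,(p_j+1)h)$ contains none of them. All the $v_{i,j}$ are affine on the closure of this interval. Split $\{1,\dots,mb\}$ into $m$ blocks of size $b$. For $y\in Q$, put $x_j=(p_j+\frac{1+y_l}2)h$ when $j$ is in block $l$, and $x_j=0$ for $j>mb$. As functions of $y$, $g$ is a sum of $N$ ridge functions and $f=(2n+1)\kappa F_{m,\lambda}$. Finally, $(2n+1)\kappa\ge n^2h/(4\lambda)$.
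\end{proof}

\subsection{Supposing a width proportional to the dimension}
We use the classical fact that a suitable mixed difference annihilates a sum of ridge functions (see \cite{pinkus}). The choice of signs below is Bang's argument \cite{bang}.

\begin{Theorem}\label{th:lin}
For all $N,P\ge1$, with $s=\lceil3N/n\rceil$,
\[
\Ea(N,P)\ge\frac{K^2n^2}{1280\,s^4P}.
\]
In particular, by \eqref{eq:warin}, both $\Ea(2n+1,P)$ and $\Er(2n+1,P)$ have order $K^2n^2/P$.
\end{Theorem}
\begin{proof}
Take $m=n$ and $\lambda=160s^4$. By Proposition \ref{pr:red}, it suffices to prove $d_N(n,\lambda)\ge1/2$. Let $g$ be a sum of $N$ ridge functions, and split its directions into $s$ groups of size at most $\lfloor n/2\rfloor$. The vectors of $Q$ orthogonal to group $l$ form a polytope. A vertex $v_l$ of this polytope has at least $n/2$ coordinates equal to $\pm1$, so $|v_l|^2\ge n/2$.

Change the signs of the $v_l$ so that $S=\sum_lv_l$ has maximal Euclidean norm. From $|S-2v_l|\le|S|$ we get $S\cdot v_l\ge n/2$, and hence $|S|^2\ge sn/2$. Let $y=tS/(2s)$ with $t\in[1/2,1]$. As $t$ varies, $\lambda|y|^2/n$ covers an interval of length at least $15$, so we can choose $t$ with $\lambda|y|^2/n\in\pi\mathbb Z$. We have $|y|_\infty\le1/2$ and $y\cdot v_l\ge n/(8s)$.

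For $\tau\in\{0,1\}^s$, put
\[
z_\tau=\sum_{l=1}^s\tau_l\,\frac{\pi n}{2\lambda\,y\cdot v_l}\,v_l .
\]
Then $|z_\tau|_\infty\le4\pi s^2/\lambda<1/2$ and $\lambda|z_\tau|^2/n\le16\pi^2s^4/\lambda<1$. Thus $y+z_\tau\in Q$ and
\[
(-1)^{|\tau|_1}F_{n,\lambda}(y+z_\tau)=\pm\cos(\lambda|z_\tau|^2/n).
\]
The sign does not depend on $\tau$, and the cosine exceeds $1/2$. On the other hand, each ridge function of $g$, evaluated at $y+z_\tau$, is independent of one of the $\tau_l$. Therefore $\sum_\tau(-1)^{|\tau|_1}g(y+z_\tau)=0$, and $|F_{n,\lambda}-g|>1/2$ at one of these points.
\end{proof}

\subsection{From ridge functions to ridge polynomials}
A bounded sum of ridge functions may have very large terms which cancel, so we cannot approximate it term by term. The next proposition needs neither a bound on the terms nor a separation of the directions.

\begin{Proposition}\label{pr:poly}
Let $N\ge2$ and $0<r\le1/2$, and let $g$ be a sum of $N$ ridge functions with $|g|\le2$ on $Q$. There are a probability measure $\rho$ on $rQ$ and a sum $p$ of $N$ ridge polynomials of degree at most $Cm^2N^6/r^2$ such that
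\[
|\rho*g-p|\le1/8\quad\text{on }\tfrac14Q .
\]
\end{Proposition}
\begin{proof}
Write $g(y)=\sum_ig_i(w_i\cdot y)$ with $|w_i|_1=1$. Constant terms can be given any direction.

\emph{Step 1: smoothing.} Let $s=N^2$, and let $\rho$ be the convolution of $s$ copies of the uniform probability on $(r/s)Q$. Then $G=\rho*g$ has the form $\sum_iG_i(w_i\cdot y)$ with $G_i\in C^s(\R)$. The derivative of one uniform factor along a vector $v$ is a measure of total variation at most $ms|v|_\infty/r$. Putting one derivative on each factor gives
\begin{equation}\label{eq:der}
|\partial_{v_1}\cdots\partial_{v_s}G|\le2(ms/r)^s\prod_{l=1}^s|v_l|_\infty\quad\text{on }\tfrac12Q .
\end{equation}

\emph{Step 2: clusters.} Join $i$ and $l$ when $\min_\pm|w_i\pm w_l|_1<1/(2N)$. We treat each connected component $\mathcal C$ separately, and number it $\{1,\dots,M\}$. After changing signs along a spanning tree, and reflecting the profiles accordingly, we have $|w_i-w_1|_1\le1/2$ on $\mathcal C$. Choose $\sigma\in Q$ with $\sigma\cdot w_1=1$. Then $\gamma_i=\sigma\cdot w_i\in[1/2,1]$ for $i\in\mathcal C$, and we set $H_i(t)=G_i(\gamma_it)$.

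Let $i\notin\mathcal C$ and $l\in\mathcal C$. If $|w_l-tw_i|_1=\delta$, then $||t|-1|\le\delta$, so $\min_\pm|w_l\pm w_i|_1\le2\delta$. The $\ell^1$ distance from $w_l$ to $\R w_i$ is therefore at least $1/(4N)$. By duality, there is a vector $v_{i,l}$ with
\[
v_{i,l}\cdot w_i=0,\qquad v_{i,l}\cdot w_l=\gamma_l,\qquad|v_{i,l}|_\infty\le4N .
\]

\emph{Step 3: bounded combinations of the profiles.} Let $J=[-1/2,1/2]$ and fix $y\in\frac14Q$. For $i\in\mathcal C$, the number $\tau_i=w_i\cdot y/\gamma_i$ lies in $J$, and $G_i(w_i\cdot y)=H_i(\tau_i)$. For $0\le d<M$, put
\[
\pi_d(t)=\prod_{l=1}^d(t-\tau_l),\qquad\Theta_d=\sum_{i\in\mathcal C}\pi_d(\tau_i)H_i .
\]
Since $d+M(N-M)\le s$, the formula
\[
\Gamma(\xi)=(\sigma\cdot\xi)^{s-d-M(N-M)}\prod_{l=1}^d\big((y-\tau_l\sigma)\cdot\xi\big)\prod_{i\notin\mathcal C}\Big[(\sigma\cdot\xi)^M-\prod_{l\in\mathcal C}\big((\sigma-v_{i,l})\cdot\xi\big)\Big]
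\]
defines a homogeneous polynomial of degree $s$. For $i\notin\mathcal C$, the bracket of index $i$ vanishes at $w_i$, so $\Gamma(w_i)=0$. For $l\in\mathcal C$, every bracket equals $\gamma_l^M$ at $w_l$, so $\Gamma(w_l)=\gamma_l^s\pi_d(\tau_l)$. It follows that
\[
\Theta_d^{(s)}(t)=\big(\Gamma(\partial)G\big)(t\sigma).
\]
Now $\Gamma$ is a signed sum of at most $2^{N-1}$ products of $s$ linear forms $v\cdot\xi$ with $|v|_\infty\le5N$. By \eqref{eq:der},
\begin{equation}\label{eq:theta}
|\Theta_d^{(s)}|\le2^NB^s\quad\text{on }J,\qquad B=5mN^3/r .
\end{equation}

\emph{Step 4: one linear approximation for all profiles.} Let $D=\lceil100c_0B^2\rceil$. On $J$, put $R=\mathrm{Id}-T_D$ and $Iu(t)=\int_0^tu$. For $H\in C^s(J)$, define
\[
\mathcal EH=I^N(RI)^{s-N}H^{(s)} .
\]
Since $R$ changes its argument by a polynomial of degree at most $D$, the function $H-\mathcal EH$ is a polynomial of degree at most $D+s$. By \eqref{eq:jackson}, $\|RIu\|\le(10B)^{-2}\|u\|$. As $s-N\ge s/2$, we get
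\begin{equation}\label{eq:rem}
\|(\mathcal EH)^{(d)}\|\le(10B)^{-s}\|H^{(s)}\|\qquad(0\le d\le N).
\end{equation}
We replace each $H_i$ by the polynomial $H_i-\mathcal EH_i$, which does not depend on $y$. Apply Newton's interpolation formula to $\mathcal EH_i$ at the nodes $\tau_1,\dots,\tau_M$, with repetitions allowed. By linearity of $\mathcal E$, the error at $y$ is
\[
\sum_{i\in\mathcal C}(\mathcal EH_i)(\tau_i)=\sum_{i\in\mathcal C}\sum_{d<M}\pi_d(\tau_i)\,(\mathcal EH_i)[\tau_1,\dots,\tau_{d+1}]=\sum_{d<M}(\mathcal E\Theta_d)[\tau_1,\dots,\tau_{d+1}].
\]
A divided difference of order $d$ of a function $u$ is bounded by $\|u^{(d)}\|/d!$. By \eqref{eq:theta} and \eqref{eq:rem}, the error is at most $3\cdot2^N10^{-s}$. There are at most $N$ clusters, and $3N2^N10^{-N^2}\le1/8$.
\end{proof}

\subsection{Widths up to $2^n$}
We now compare ranks, as is customary in lower bounds for shallow circuits (see for example \cite{forster}).

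\begin{Theorem}\label{th:low}
For $n\ge3$, $P\ge1$ and $2\le N\le2^n$,
\[
\Ea(N,P)\ge c\,\frac{K^2n^2}{P\log N}.
\]
\end{Theorem}
\begin{proof}
Let $m=\max(3,\lceil\log_2N\rceil)\le n$. Let $q\equiv2\pmod4$ be a positive integer, to be fixed below, and set $\lambda=64\pi qm$ and $F=F_{m,\lambda}$. Suppose that a sum $g$ of $N$ ridge functions satisfies $|F-g|\le1/4$ on $Q$. On $Q$, the function $F$ is $2\lambda$-Lipschitz for $|\cdot|_\infty$. Proposition \ref{pr:poly} with $r=1/(16\lambda)$ therefore gives $p$ with
\[
|F-p|\le|F-\rho*F|+|\rho*(F-g)|+|\rho*g-p|\le1/2\quad\text{on }\tfrac14Q .
\]
Consider the two matrices of order $T=q^m$, indexed by $a,b\in\{0,\dots,q-1\}^m$,
\[
X_{a,b}=F\Big(\frac{a+b}{8q}\Big)=\cos\frac{\pi|a+b|^2}{q},\qquad Y_{a,b}=p\Big(\frac{a+b}{8q}\Big).
\]
A ridge polynomial of degree $D$ contributes a matrix of rank at most $D+1$. Hence $\operatorname{rank}Y\le C_1N^7m^4q^2$, with $C_1\ge1$.

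The matrix $X$ is the real part of $\big(e^{\mathrm i\pi|a|^2/q}\,e^{2\mathrm i\pi a\cdot b/q}\,e^{\mathrm i\pi|b|^2/q}\big)$, which is $\sqrt T$ times a unitary matrix. So the singular values of $X$ are at most $\sqrt T$. Moreover $\sum_{z\bmod q}e^{2\mathrm i\pi z^2/q}=0$, because the shift $z\mapsto z+q/2$ changes the sign of each term. With $2\cos^2\theta=1+\cos2\theta$, this gives $\sum X_{a,b}^2=T^2/2$. By the Eckart-Young theorem,
\[
\frac{T^2}4\ge\sum_{a,b}(X_{a,b}-Y_{a,b})^2\ge\frac{T^2}2-T\operatorname{rank}Y .
\]
Thus $\operatorname{rank}Y\ge T/4$, and
\[
q^{m/3}\le q^{m-2}\le4C_1N^7m^4\le4C_12^{11m}.
\]
This is impossible if we fix $q$ with $q^{1/3}>4C_12^{11}$. For this absolute constant $q$, we have $d_N(m,\lambda)\ge1/4$ and $\lambda\le C\log N$. Proposition \ref{pr:red} concludes the proof.
\end{proof}

\begin{Remark}
The restriction to one hidden layer is necessary. With two hidden layers, the first can copy the inputs, and the later lattices can then interpolate the $\Phi_{i,j}$ and $\psi_i$ as finely as we wish. Note also that the bounds are worst-case bounds: the function in Proposition \ref{pr:red} is chosen in terms of $N$ and $P$.
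\end{Remark}

\section{Convergence Theorems}\label{sec:up}
\subsection{The regular lattice attains the lower bound}
An inner function is affine on each mesh, but its cosine can oscillate there, and the frequency can be chosen separately on each mesh. We combine this observation with the sampling method of Maurey and Barron \cite{barron}.

\begin{Proposition}\label{pr:one}
Let $f(x)=\psi(\sum_j\Phi_j(x_j))$ with $\psi$ and the $\Phi_j$ $1$-Lipschitz. For all integers $k,P\ge1$, there is a regular network $g$ with $P$ input meshes, at most $nC_2^k$ neurons and some number $P_1$ of outer meshes, such that $\|f-g\|\le Cn/(kP)$.
\end{Proposition}
\begin{proof}
Put $\bar u(x)=\sum_j\Pi_P\Phi_j(x_j)$, $z_j=(\Phi_j-\Pi_P\Phi_j)/h$ and $Z(x)=\frac1n\sum_jz_j(x_j)$. Then $|Z|\le1/2$ and $f=\psi(\bar u+nhZ)$.

\emph{Step 1: $Z$ is close to a short sum of cosines of P1 functions.} Fix $j$, and write $x_j=(p+t)h$ with $t\in[0,1]$ on mesh $p$. As a function of $t$, $z_j$ vanishes at $0$ and $1$. Its derivative is $\Phi_j'$ minus its mean on the mesh, so it has $L^2$ norm at most $1$. Hence
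\[
z_j=\sum_{\nu\ge1}b_\nu\sin(\pi\nu t),\qquad\sum_\nu\nu^2b_\nu^2\le2/\pi^2<1/4 .
\]
By the Cauchy-Schwarz inequality, the terms with $\nu>k^2$ contribute at most $1/(2k)$. Order the other frequencies as $\nu(1),\dots,\nu(k^2)$ by decreasing $|b_\nu|$. This order depends on the mesh. The squares of $r$ distinct positive integers add up to at least $r^3/3$, so $|b_{\nu(r)}|\le r^{-3/2}$.

Fix $r\le k^2$ and a parity, and call \emph{active} the meshes whose index $p$ has this parity. We construct P1 functions $\alpha,\beta$ such that
\[
\sin\alpha\,\sin\beta=\begin{cases}r^{3/2}b_{\nu(r)}\sin(\pi\nu(r)t)&\text{on each active mesh,}\\0&\text{on the other meshes.}\end{cases}
\]
Start from $\beta(0)=0$, and keep $\beta$ constant on inactive meshes. On an active mesh, let $\beta$ increase by $\pi\nu(r)$ if its value at the left end is nonpositive, and decrease by $\pi\nu(r)$ otherwise. Its values at the vertices lie in $\pi\mathbb Z$, and $|\beta|\le\pi k^2$. So $\sin\beta$ equals $\pm\sin(\pi\nu(r)t)$ on active meshes and $0$ elsewhere. On each active mesh, let $\alpha$ be the constant in $[-\pi/2,\pi/2]$ that gives the required coefficient. Active meshes are not adjacent, so $\alpha$ extends to a P1 function with $|\alpha|\le\pi/2$.

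We now use $2\sin\alpha\sin\beta=\cos(\alpha-\beta)+\cos(\alpha+\beta+\pi)$, and sum over $j$, $r$ and the two parities. This gives
\[
\tilde Z=\sum_{\omega\in\Omega}c_\omega\cos v_\omega,\qquad|Z-\tilde Z|\le\frac1{2k},\qquad|\tilde Z|\le1 .
\]
Here $|\Omega|=4nk^2$, and each $v_\omega$ is a P1 function of one coordinate with $|v_\omega|\le10k^2$. The coefficients are positive, and $\Lambda=\sum_\omega c_\omega=2\sum_{r\le k^2}r^{-3/2}\le6$. None of these bounds involves $P$.

\emph{Step 2: polynomial approximation in $Z$.} For $u\in\R$, apply $T_k$ on $[-1,1]$ to the function
\[
z\mapsto\frac{\psi(u+nhz)-\psi(u)}{nh},
\]
which is $1$-Lipschitz and bounded by $1$. We obtain a polynomial $\sum_{d\le k}a_d(u)z^d$, bounded by $1+c_0$, whose coefficients are continuous in $u$. Its Chebyshev coefficients are at most $2(1+c_0)$ in modulus, and the coefficients of the Chebyshev polynomial of degree $l$ have $\ell^1$ norm at most $3^l$. Therefore $\sum_d|a_d(u)|\le C3^k$, and by \eqref{eq:jackson},
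\begin{equation}\label{eq:exp}
\Big|f-\psi(\bar u)-nh\sum_{d\le k}a_d(\bar u)\tilde Z^d\Big|\le\frac{Cnh}k .
\end{equation}

\emph{Step 3: sampling the powers.} Let $\eta=36^{-k}$ and $d\le k$. Draw $\omega_1,\dots,\omega_d$ independently with probabilities $c_\omega/\Lambda$, and set $V=\pm v_{\omega_1}\pm\dots\pm v_{\omega_d}$ with independent uniform signs. Then $V$ is an inner sum, $|V|\le10k^3$, and
\[
\mathbb E\cos V=(\tilde Z/\Lambda)^d .
\]
Both $\cos V$ and its expectation depend on $x$ only through $(v_\omega(x))_\omega\in(\R/2\pi\mathbb Z)^\Omega$. As functions on this torus, they are $k$-Lipschitz for the $\ell^\infty$ distance. The torus has an $\eta/(4k)$-net with $\lceil4\pi k/\eta\rceil^{|\Omega|}$ points. By Hoeffding's inequality, at a given point the mean of $M$ independent samples deviates by more than $\eta/2$ with probability at most $2e^{-M\eta^2/8}$. Take
\[
M=\Big\lceil8\eta^{-2}\big(1+|\Omega|\log\lceil4\pi k/\eta\rceil\big)\Big\rceil\le nC^k .
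\]
A union bound over the net gives samples $V_{d,1},\dots,V_{d,M}$ such that
\[
\Big|(\tilde Z/\Lambda)^d-\frac1M\sum_{i=1}^M\cos V_{d,i}\Big|\le\eta\quad\text{on }[0,1]^n .
\]
Next, replace the cosine by its Taylor polynomial of degree $D=60k^3$. On $[-10k^3,10k^3]$, the error is at most $2^{-D}\le\eta$. These two replacements add at most $Cnh\,3^k6^k\eta\le Cnh/k$ to \eqref{eq:exp}.

\emph{Step 4: the neurons.} We have approximated $f$ by $\psi(\bar u)$ plus $(k+1)M$ expressions $\sum_{l\le D}e_l(\bar u)V^l$, where $V$ is an inner sum and the $e_l$ are continuous on $\R$. If $A_l^{(l)}=e_l$, then
\[
\varepsilon^{-l}\sum_{i=0}^l(-1)^{l-i}\binom liA_l(\bar u+i\varepsilon V)\longrightarrow e_l(\bar u)V^l
\]
uniformly on $[0,1]^n$ as $\varepsilon\to0$. Each expression is thus approximated arbitrarily well with the $D+1$ inner sums $\bar u+i\varepsilon V$, $0\le i\le D$, and continuous outer functions. The total number of neurons is $1+(k+1)M(D+1)\le nC_2^k$. It remains to interpolate the outer functions with $P_1$ large enough.
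\end{proof}

\begin{Theorem}\label{th:up}
For $P\ge1$ and $N\ge n^3$, we have $\Er(N,P)\le CK^2n^2/(P\log N)$. Consequently, for $n^3\le N\le2^n$,
\[
c\,\frac{K^2n^2}{P\log N}\le\Ea(N,P)\le\Er(N,P)\le C\,\frac{K^2n^2}{P\log N}.
\]
\end{Theorem}
\begin{proof}
We may suppose $C_2\ge2$. Let $k$ be the largest integer with $3n^2C_2^k\le N$. Since $N/n^2\ge N^{1/3}$, we have $k\ge\max(1,c\log N)$ as soon as $N$ exceeds an absolute constant. We then apply Proposition \ref{pr:one} to each of the $2n+1$ terms of \eqref{eq:KA}. For the remaining $N$, the bound follows from \eqref{eq:warin}. The lower bound is Theorem \ref{th:low}, since $n^3\le2^n$ excludes $n=2$.
\end{proof}

\subsection{Importance of the shared lattice}
Proposition \ref{pr:red} uses an interval on which the inner functions of all the neurons are affine. If each edge has its own knots, there need not be such an interval of length $h$, and the conclusion of Theorem \ref{th:low} fails. To show this, we replace each $\Phi_{i,j}$ by a nearly unbiased random function with few pieces, and use the standard small sample space for pairwise independent variables \cite{joffe}.

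\begin{Theorem}\label{th:edge}
Let $f\in\mathcal F_{n,K}$ and $P\ge1$. There is a function $g$ of the form \eqref{eq:net}, with $N\le27n^3$, some $P_1$, and each $v_{i,j}$ a P1 function on its own lattice of at most $4P$ meshes, such that
\[
\|f-g\|\le7K^2n^{3/2}/P .
\]
In contrast, for large $n$, the inequality $\Ea(N,4P)\le7K^2n^{3/2}/P$ forces $N\ge e^{c\sqrt n}$.
\end{Theorem}
\begin{proof}
Choose $d$ with $3^{d-1}<n\le3^d$, and let $\mathbb F$ be the field with $3^d$ elements. For a $1$-Lipschitz function $\Phi$, write
\[
\Pi_{2^dP}\Phi=\Pi_P\Phi+\sum_{l=0}^{d-1}\sum_{a=1}^{2^l}S_{l,a}.
\]
Here $S_{l,a}$ equals $\Pi_{2^{l+1}P}\Phi-\Pi_{2^lP}\Phi$ on the $a$-th of the $2^l$ equal parts of each mesh, and vanishes elsewhere. It consists of one hat per mesh, of height at most $h2^{-l-1}$ in modulus.

Since $\sum_{l<d}2^l3^{-l-1}<1$, we can choose disjoint sets $U_{l,a}\subset\mathbb F$ of size $3^{d-l-1}$. Define
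\[
\Phi^\xi=\Pi_P\Phi+3^{l+1}S_{l,a}\quad\text{for }\xi\in U_{l,a},
\]
and $\Phi^\xi=\Pi_P\Phi$ for the other $\xi$. Each $\Phi^\xi$ has at most $4P$ pieces. For uniform $\xi$, its mean is $\Pi_{2^dP}\Phi$. At a given point, at most one $S_{l,a}$ is nonzero for each $l$, so the variance is at most $\sum_l(3/4)^{l+1}h^2\le3h^2$.

Consider one term $\psi(u)$ of \eqref{eq:KA}, with $u(x)=\sum_j\Phi_j(x_j)$. Take distinct $t_1,\dots,t_n\in\mathbb F$. For $(\xi,\zeta)$ uniform in $\mathbb F^2$, the elements $\xi+t_j\zeta$ are uniform and pairwise independent. Hence $u^{\xi,\zeta}(x)=\sum_j\Phi_j^{\xi+t_j\zeta}(x_j)$ satisfies, for every $x$,
\[
\mathbb E|u^{\xi,\zeta}(x)-u(x)|\le\sqrt{3n}\,h+nh2^{-d-1}\le(\sqrt3+\tfrac12)\sqrt n\,h ,
\]
where we used $2^d\ge\sqrt n$. The same bound holds for $|\mathbb E\psi(u^{\xi,\zeta})-\psi(u)|$, and this expectation is a sum of $9^d<9n^2$ neurons. We sum over the $2n+1\le3n$ terms. Since $3(\sqrt3+\frac12)<7$, there is room to interpolate the outer functions. The last assertion follows from Theorem \ref{th:low}.
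\end{proof}

\section{Universal Approximation without Adaptation}\label{sec:univ}
In this section $P\ge2$ and $P_1\ge2$ are fixed, and all lattices are regular. With $\gamma=1/P_1$, the first interior vertex of the outer lattice of an inner sum $u$ is
\[
\mu(u)=(1-\gamma)\min u+\gamma\max u .
\]
The functional $\mu$ is additive over functions of disjoint sets of variables. We call $u$ \emph{aligned} if $\mu(u)=0$. In that case every multiple of $\max(u,0)$ is a regular neuron. As observed in \cite{warin}, $0$ is usually not a vertex of the outer lattice. The following identity gets around this.

\begin{Proposition}\label{pr:13}
For every inner sum $u$, there are aligned inner sums $u_1,\dots,u_{13}$ and signs $\epsilon_i$ such that $F(u)=\sum_{i=1}^{13}\epsilon_iF(u_i)$ on $[0,1]^n$ for every $F:\R\to\R$.
\end{Proposition}
\begin{proof}
Let $x^*=1-h$. Call a P1 function \emph{left} if it vanishes on $[x^*,1]$, and \emph{right} if it vanishes on $[0,x^*]$. The hat function $\Psi_0$ of the vertex $0$ is left, and the right functions are the multiples of the hat function $\Psi_P$ of the vertex $1$. Let $a,a'$ be left and $b,b'$ be right functions of the same variable. For any value $y$,
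\begin{equation}\label{eq:swap}
F(y+a+b)+F(y+a'+b')=F(y+a+b')+F(y+a'+b),
\end{equation}
as we see by checking each side of $x^*$.

Write $u=v(x_1)+w(x_2)+z$, where $v(x^*)=w(x^*)=0$ and $z$ does not depend on $x_1,x_2$. Split $v=v^-+v^+$ and $w=w^-+r\Psi_P$ into left and right parts. For $\theta\in\R$, set
\[
\Delta_\theta=F\big(z+v+w^-+\theta\Psi_P(x_2)\big)-F(z+v+w^-).
\]
We claim that $\Delta_\theta$ is a signed sum of six terms with aligned inner sums. For $t\in\R$, consider the functions of $x_1$
\[
v_1=v^-+t\Psi_P,\qquad v_2=t\Psi_0+v^+,\qquad v_3=t\Psi_0+t\Psi_P .
\]
Apply \eqref{eq:swap} first in $x_1$ and then in $x_2$. For any real $a_1,a_2,a_3$, with $(\delta_1,\delta_2,\delta_3)=(1,1,-1)$, we get
\[
\Delta_\theta=\sum_{i=1}^3\delta_i\Big[F\big(z+v_i+(a_i\Psi_0+\theta\Psi_P)(x_2)\big)-F\big(z+v_i+a_i\Psi_0(x_2)\big)\Big].
\]
Suppose $\theta\ge0$. For $a\ge\theta$, we have $\mu(a\Psi_0+\theta\Psi_P)=\mu(a\Psi_0)=\gamma a$. Each $\mu(v_i)$ tends to $-\infty$ as $t\to-\infty$, so we can choose $t$ such that the three numbers $a_i=-(\mu(z)+\mu(v_i))/\gamma$ are at least $\theta$. All six inner sums are then aligned. For $\theta<0$, we argue in the same way with $t\to+\infty$ and $a_i=-(\mu(z)+\mu(v_i))/(1-\gamma)\le\theta$. This proves the claim.

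Finally, the continuous function $r'\mapsto\mu(w^-+r'\Psi_P)$ takes all real values. We choose $r'$ such that $u'=z+v+w^-+r'\Psi_P(x_2)$ is aligned. Then $F(u)=F(u')+\Delta_r-\Delta_{r'}$, which has $1+6+6$ terms.
\end{proof}

\begin{Theorem}\label{th:univ}
Let $n,P,P_1\ge2$. Every function $\sum_{i=1}^Na_i\max(w_i\cdot x+b_i,0)$ on $[0,1]^n$ is a regular network with $13N$ neurons. In particular, with $P$ and $P_1$ fixed and only $N$ varying, the regular networks are dense in $C^0([0,1]^n)$ for the sup norm.
\end{Theorem}
\begin{proof}
Affine functions are inner sums, so Proposition \ref{pr:13} applies with $F(t)=\max(t,0)$. Density follows from the density of ReLU networks with one hidden layer in $C^0([0,1]^n)$ \cite{leshno}.
\end{proof}

\begin{Remark}
Since the representation is exact, every upper bound in terms of the width for ReLU networks with one hidden layer transfers to the regular P1-KAN, already for $P=P_1=2$, at the cost of a factor $13$ in the width.
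\end{Remark}

\section{Conclusion}
For one hidden layer and Lipschitz superpositions, the interpolation estimate of \cite{warin} is optimal at width $2n+1$. Between $n^3$ and $2^n$ neurons, width gains a factor of order exactly $\log N$. In both cases adaptation changes the worst-case error by at most a constant factor, and for $n\ge2$ it is not needed for density. This is compatible with the gains from adaptation measured in \cite{warin}, which concern particular functions and trained networks, and our constants are far from optimal.

Three questions remain open. For $n\ll N<n^3$, our bounds can differ by a factor of order $\log n$. Theorem \ref{th:up} gives no bound on $P_1$, so we do not know whether the logarithmic gain persists with $P_1=P$. Finally, we have no lower bound matching Theorem \ref{th:edge} when each edge has its own knots.

\begin{thebibliography}{99}
\bibitem{bang} T. Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.}, 2:990--993, 1951.
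\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{bgo} C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.
\bibitem{product} \emph{Depth separation and sharp approximation bounds under product distributions}. Preprint, arXiv:2612.41251.
\bibitem{dl} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{es} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.
\bibitem{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.
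\bibitem{ismailov} V. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov-Arnold networks. arXiv:2604.23765, 2026.
\bibitem{joffe} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.}, 2:161--162, 1974.
\bibitem{kol} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.
\bibitem{lai} M.-J. Lai and Z. Shen. The Kolmogorov superposition theorem can break the curse of dimension when approximating high dimensional functions. arXiv:2112.09963, 2021.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{liu} Z. Liu, Y. Wang, S. Vaidya, F. Ruehle, J. Halverson, M. Solja\v{c}i\'c, T. Y. Hou, and M. Tegmark. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
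\bibitem{maiorov} V. E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99:68--94, 1999.
\bibitem{ni} Y. Ni, Y. Guo, J. Luo, W. Wu, and L. Huang. Kolmogorov-Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.
\bibitem{pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{srv} I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.
\bibitem{wang} Y. Wang, J. W. Siegel, Z. Liu, and T. Y. Hou. On the expressiveness and spectral bias of KANs. arXiv:2410.01803, 2024.
\bibitem{warin} X. Warin. P1-KAN: an effective Kolmogorov-Arnold network with application to hydraulic valley optimization. arXiv:2410.03801, 2024 (revised version).
\end{thebibliography}
\end{document}
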